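\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Sharp eigenvalue thresholds for linear prediction\\ in locally stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the smallest eigenvalue of the covariance matrix of a locally stationary series may decay before its best linear predictor can no longer be learned. The processes have a smooth trend, more than two moments, physical dependence of order $\chi^i$ at lag $i$, and eigenvalues at least $\eta_n\to0$. We study the minimax excess risk over the best linear predictor from the entire past, at the least favourable time in the second half of the sample. This risk tends to zero if and only if $\log(1/\eta_n)=o(n)$. It decays polynomially if and only if eventually $\eta_n\ge n^{-a}$ for some $a<2$. For subexponential $\eta_n\le n^{-2}$ it equals $\exp\{-\sqrt{8\log(1/\chi)\Lambda_n}\}$ up to powers of $\Lambda_n=\log\{n/\log(1/\eta_n)\}$, and this rate is attained without knowledge of $\eta_n$.
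\end{abstract}

\section{Introduction}\label{sec1}

Forecasts for a non-stationary series usually rest on the idea that the series looks stationary near the time of prediction. A standard model for this situation is
\begin{equation}\label{model}
X_{i,n}=\mu(i/n)+G(i/n,\FF_i),\qquad i=1,\dots,n,
\end{equation}
where $\mu$ is a trend and $G$ is a smoothly changing filter of independent innovations [see Zhou and Wu (2009)]. Dette and Wu (2020) estimate the covariance matrix $\Sigma_n$ of \eqref{model} by banding. By inverting this estimate they recover the best linear predictor based on all past observations. The inversion requires one assumption that their covariance theory does not need, namely their condition (E1),
\begin{equation}\label{E1}
\liminf_{n\to\infty}\lambda_{\min}(\Sigma_n)>0 .
\end{equation}

Conditions of this kind are common. Ding and Zhou (2023) base their autoregressive approximation theory on \eqref{E1}, and show that for short-range dependent locally stationary series it amounts to a positive lower bound on the local spectral density. Such a bound is also used by Roueff and Sanchez-Perez (2018) and Kley et al.\ (2019), while the minimax theory of Giraud et al.\ (2015) concerns stable autoregressions. The extension of Kolmogorov's formula by Dahlhaus (1996) assumes a positive spectrum as well [see Bourget et al.\ (2018) for related determinant asymptotics]. For \emph{stationary} series, spectral zeros of finite order only slow down the convergence of the finite-past prediction error [see Babayan and Ginovyan (2023)]. One might therefore expect that \eqref{E1} can be removed by regularization.

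We show that it can be weakened enormously but not removed. Suppose that the process has $q>2$ moments, that its physical dependence decays like $\chi^i$, and that $\lambda_{\min}(\Sigma_n)\ge\eta_n$. Let $R_n$ be the minimax excess risk over the best linear predictor, maximized over prediction times in $[n/2,n]$. There are three regimes.
\begin{itemize}
\item[(i)] If $\eta_n\ge n^{-a}$ with $a<2$, then $R_n$ decays polynomially.
\item[(ii)] If $\eta_n\le n^{-2}$ and $\log(1/\eta_n)=o(n)$, then
\[
R_n=\exp\Big\{-(1+o(1))\sqrt{8\log\tfrac1\chi\,\log\tfrac{n}{\log(1/\eta_n)}}\Big\}.
\]
\item[(iii)] If $\eta_n\le e^{-cn}$ for some $c>0$, then $R_n$ is bounded away from zero.
\end{itemize}
The lower bounds apply to all measurable predictors. They hold already for centered Gaussian processes whose filter is affine in time, so further smoothness or moments do not help. To our knowledge neither threshold has been identified before.

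Section \ref{sec2} states the assumptions. Section \ref{sec3} shows that the error of the best linear predictor is determined by the local spectrum as long as the smallest eigenvalue is subexponential. Section \ref{sec4} contains the predictor and the minimax bounds. All proofs are given in Section \ref{sec5}.

\section{Locally stationary processes}\label{sec2}

Let $\FF_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$, where the $\varepsilon_i$ are independent and identically distributed. They may be vectors, since a vector can be coded measurably by one real number. Let $\FF_i^*$ be $\FF_i$ with $\varepsilon_0$ replaced by an independent copy, and write $\|\cdot\|_q$ for the $L^q$-norm. We fix $q>2$, $K>0$ and $\chi\in(0,1)$, put
\[
\kappa=\log(1/\chi),
\]
and use the assumptions of Dette and Wu (2020) with explicit constants. For all $s,t\in[0,1]$:
\begin{description}
\item[(M1)] $\mu,\mu',\mu''$ are bounded by $K$, and $|\mu''(t)-\mu''(s)|\le K|t-s|$.
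\item[(L1)] $\E G(t,\FF_0)=0$ and $\|G(t,\FF_0)\|_q\le K$.
\item[(L2)] The $L^2$-derivative $\dot G$ with respect to $t$ satisfies $\|\dot G(t,\FF_0)\|_2\le K$ and $\|\dot G(t,\FF_0)-\dot G(s,\FF_0)\|_2\le K|t-s|$.
\item[(L3)] $\|G(t,\FF_i)-G(t,\FF_i^*)\|_q\le K\chi^i$ for $i\ge0$.
\end{description}
Their condition (A1) on the auto-covariances $\gamma_k(t)=\E\{G(t,\FF_0)G(t,\FF_k)\}$ follows from (L1) and (L2). The only smoothness used in our upper bounds is the Lipschitz continuity of $\mu$ and of $t\mapsto G(t,\FF_0)\in L^2$.

For $\eta\ge0$ let $\mathcal C_n(\eta)$ be the class of processes \eqref{model} that satisfy these assumptions and $\lambda_{\min}(\Sigma_n)\ge\eta$. Our rates are expressed through
\begin{equation}\label{rates}
L_n=\max\{\log(1/\eta),2\log n\},\qquad
\Lambda_n=\max\{1,\log(n/L_n)\},\qquad
\psi(\Lambda)=\Lambda^{3/2}e^{-\sqrt{8\kappa\Lambda}},
\end{equation}
with $\Lambda_n=1$ if $\eta=0$. We write $X_i$ for $X_{i,n}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(q,K,\chi)$, and $n$ exceeds a constant of the same kind.

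\section{The error of the best linear predictor}\label{sec3}

The benchmark for prediction at time $m$ is
\[
V_m=\min_{a\in\mathbb R^m}\E\Big(X_m-a_0-\sum_{j=1}^{m-1}a_jX_{m-j}\Big)^2 .
\]
For the stationary process $\{G(t,\FF_i)\}_{i\in\mathbb Z}$, the corresponding error with an infinite past is given by Kolmogorov's formula
\[
\sigma^2(t)=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\log g(t,\omega)\,d\omega\Big\},\qquad
g(t,\omega)=\sum_{k\in\mathbb Z}\gamma_k(t)e^{\ii k\omega}.
\]
The following elementary example shows that $V_m$ need not be close to $\sigma^2(m/n)$.

\begin{example}\label{ex1}
Let $X_i=\varepsilon_i-2(i/n)\varepsilon_{i-1}$ with standard normal innovations, so that $\sigma^2(1)=4$. With $\pi_i=2^ii!/n^i$ we have
\[
\sum_{i=1}^n(\pi_n/\pi_i)X_i=\varepsilon_n-\pi_n\varepsilon_0 .
\]
Hence $1\le V_n\le1+\pi_n^2$, and $V_n\to1$ by Stirling's formula. The gain comes from exponentially large weights on observations near time $n/2$.
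\end{example}

Such a gap is possible only if $\Sigma_n$ has an exponentially small eigenvalue.

\begin{theorem}\label{thm1}
For every $\eta\ge0$, every process in $\mathcal C_n(\eta)$ and $n/2\le m\le n$,
\[
|V_m-\sigma^2(m/n)|\le C\psi(\Lambda_n).
\]
In particular, the difference tends to zero uniformly if $\eta=\eta_n$ and $\log(1/\eta_n)=o(n)$.
\end{theorem}

No assumption is made on the number, order or position of the zeros of $g$, and the filter may be nonlinear.

\section{Prediction}\label{sec4}

We study the minimax excess risk
\[
R_n(\eta)=\max_{n/2\le m\le n}\ \inf_{\tilde X_m}\ \sup_{\mathcal C_n(\eta)}\big\{\E(X_m-\tilde X_m)^2-V_m\big\},
\]
where the infimum is over all measurable functions of $X_1,\dots,X_{m-1}$.

To define our predictor, put $\theta=1-2/q$. For an integer $p\ge2$ let
\begin{equation}\label{tuning}
N=\lceil p^{2/\theta}\rceil,\qquad h_p=N^{2+1/\theta}/n,\qquad Z_i=(1,X_{i-1},\dots,X_{i-p})^\top .
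\end{equation}
We average ridge forecasts over all window lengths up to $N$:
\begin{equation}\label{pred}
\hat X_m=\frac1N\sum_{k=1}^N\hat X_m^{(k)},\qquad
\hat X_m^{(k)}=Z_m^\top\Big(h_p^2I+\sum_{i=m-k+1}^{m}Z_iZ_i^\top\Big)^{-1}\sum_{i=m-k+1}^{m-1}Z_iX_i .
\end{equation}
Each $\hat X^{(k)}_m$ is the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Averaging over windows is a known way to convert a regret bound into a risk bound for stationary data [see, for example, Han et al.\ (2023)].

\begin{theorem}\label{thm2}
Let $n/2\le m\le n$.
\begin{itemize}
\item[(a)] Take $p=\lceil\exp(3\sqrt{\kappa\log n})\rceil$. For every $\eta\ge0$ and every process in $\mathcal C_n(\eta)$,
\[
\E(X_m-\hat X_m)^2-V_m\le C\Lambda_n^{3/2}e^{-\sqrt{8\kappa\Lambda_n}} .
\]
\item[(b)] For $0<a<2$ there is $c_a>0$ such that, with $p=\lceil n^{2c_a}\rceil$, the excess risk of $\hat X_m$ is $O(n^{-c_a})$ uniformly over $m$ and $\mathcal C_n(n^{-a})$.
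\end{itemize}
\end{theorem}

The main result is a lower bound which matches part (a), including the constant in the exponent.

\begin{theorem}\label{thm3}
For $0\le\eta\le1/n$,
\[
R_n(\eta)\ge\frac{c}{1+n^2\eta}\,\Lambda_n^{-5/2}e^{-\sqrt{8\kappa\Lambda_n}} .
\]
This bound holds already for a family of centered Gaussian processes, depending on $n$ and $\eta$, whose filters are affine in $t$ and are known up to one scalar parameter.
\end{theorem}

\begin{corollary}\label{cor}
Let $\eta_n\to0$.
\begin{itemize}
\item[(a)] $R_n(\eta_n)\to0$ if and only if $\log(1/\eta_n)=o(n)$.
\item[(b)] $R_n(\eta_n)=O(n^{-b})$ for some $b>0$ if and only if $\limsup_n\log(1/\eta_n)/\log n<2$.
\item[(c)] If $\eta_n\le n^{-2}$ and $\log(1/\eta_n)=o(n)$, then $\log R_n(\eta_n)=-\sqrt{8\kappa\Lambda_n}+O(\log\Lambda_n)$.
\end{itemize}
\end{corollary}

The least favourable processes in part (c) have spectral zeros of growing order before noise is added, and their innovation variance tends to zero. It is natural to ask what happens if this is excluded. Let $R_n(\eta,\sigma_0)$ be the minimax risk over the processes in $\mathcal C_n(\eta)$ with $\inf_t\sigma(t)\ge\sigma_0$. The threshold for consistency is then unchanged. The risk lies between two powers of $L_n/n$, whose exponents agree to first order as $\sigma_0\to0$.

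\begin{theorem}\label{thm4}
Let $\gamma\in(0,1)$, let $\sigma_0>0$ be sufficiently small in terms of $(\gamma,q,K,\chi)$, and put $\alpha=\log\chi/\log\sigma_0$. For large $n$ and all $0\le\eta\le n^{-2}$,
\[
c\min\{1,L_n/n\}^{(1+\gamma)\alpha}\le R_n(\eta,\sigma_0)\le C\min\{1,L_n/n\}^{(1-\gamma)\alpha},
\]
where the constants may also depend on $\gamma$ and $\sigma_0$.
\end{theorem}

\begin{remark}
(a) Inconsistency is caused by non-stationarity. Propositions \ref{p2}(c) and \ref{p4} show that the predictor of Theorem \ref{thm2}(a) has mean squared error at most $\sigma^2(m/n)+C\psi(\log n)$ without any eigenvalue condition. For stationary errors $V_m\ge\sigma^2(m/n)$, so the same bound controls the excess risk.

(b) We do not determine the best exponent in Theorem \ref{thm2}(b), nor the power of $\Lambda_n$ in the minimax rate. The upper bounds exclude the boundary case $q=2$.
\end{remark}

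\section{Appendix: Proofs}\label{sec5}

We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the operator norm, and $\langle f\rangle_r$ for the mean of $f$ over the circle $|z|=r$. For a power series $F=\sum_kF_kz^k$ with coefficients in $\mathbb C$ or in complex $L^2$, put
\[
[F]_r^2=\langle\|F\|_2^2\rangle_r=\sum_kr^{2k}\|F_k\|_2^2 .
\]
Let $\mathcal P_i=\E(\cdot|\FF_i)-\E(\cdot|\FF_{i-1})$ and
\[
a_k(t)=\mathcal P_0G(t,\FF_k),\qquad A(t,z)=\sum_{k\ge0}a_k(t)z^k .
\]
Since $a_k(t)=\E\{G(t,\FF_k)-G(t,\FF_k^*)|\FF_0\}$ [see Wu (2005)], the assumptions and the orthogonality of the projections give
\begin{equation}\label{basic}
\|a_k(t)\|_2\le K\chi^k,\qquad \|a_k(t)-a_k(s)\|_2\le K|t-s|,\qquad [A(t,\cdot)]_1\le K .
\end{equation}
They also give $g(t,\omega)=\|A(t,e^{\ii\omega})\|_2^2$ and $|\gamma_k(t)|\le C\chi^{|k|}$.

\subsection{Some auxiliary results}

Fix $m\in[n/2,n]$, and put $t=m/n$ and $A=A(t,\cdot)$. For $0<h\le1$ the function
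\[
u_h(z)=\tfrac12\log\{\|A(z)\|_2^2+h^2\}
\]
is smooth and subharmonic on $|z|<e^\kappa$. The quantity $\sigma_h=\exp\langle u_h\rangle_1$ increases with $h$ and satisfies $\sigma(t)\le\sigma_h\le C$. For $\kappa'\in[\kappa/2,\kappa)$ define
\[
M=1+K/(1-e^{\kappa'-\kappa}),\qquad T=\log(M/\sigma_h).
\]
Then $u_h\le\log M$ on $|z|\le e^{\kappa'}$. Our first result is a minimum modulus estimate of Cartan type, in which we need the exact leading constant.

\begin{proposition}\label{p1}
Let $\delta=e^{-x}\le1/4$. There is $r\in[1-2\delta,1-\delta]$ such that
\[
\min_{|z|=r}u_h(z)\ge-(x/\kappa'+C_1)T,\qquad \langle u_h\rangle_r\ge\log\sigma_h-C\delta T,
\]
where $C_1$ depends only on $\chi$.
\end{proposition}

\begin{proof}
Put $\varrho=e^{\kappa'}$. The Riesz decomposition on the disc $|z|<\varrho$ reads
\[
\log M-u_h(z)=H(z)+\int\mathcal G(z,\zeta)\,\nu(d\zeta),\qquad
\mathcal G(z,\zeta)=\log\Big|\frac{\varrho^2-\bar\zeta z}{\varrho(z-\zeta)}\Big|,
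\]
where $H\ge0$ is harmonic and $\nu\ge0$. Since $\langle\mathcal G(\cdot,\zeta)\rangle_r=\log\{\varrho/(r\vee|\zeta|)\}$, we have
\begin{equation}\label{jensen}
T=H(0)+\int\log\frac{\varrho}{1\vee|\zeta|}\,\nu(d\zeta).
\end{equation}
Moreover $\langle u_h\rangle_1-\langle u_h\rangle_r\le\log(1/r)\,\nu(|\zeta|\le1)\le4\delta T/\kappa'$ for every $r$ in the given range. This is the second assertion.

For the first, we claim that for $0\le s<\varrho$,
\begin{equation}\label{green}
\bar{\mathcal G}(s):=\frac1\delta\int_{1-2\delta}^{1-\delta}\mathcal G(r,s)\,dr\le\Big(\frac x{\kappa'}+C\Big)\log\frac{\varrho}{1\vee s}.
\end{equation}
Note that $\mathcal G(r,s)\le\log(\varrho/|r-s|)$. For $s\le1$ this gives $\bar{\mathcal G}(s)\le x+C$. For $1<s\le\sqrt\varrho$ it gives
\[
\bar{\mathcal G}(s)\le\kappa'+\min\{x,|\log(s-1)|\},
\]
and we multiply by $1/\log(\varrho/s)\le1/\kappa'+C(s-1)$. For $s>\sqrt\varrho$ we use
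\[
\mathcal G(r,s)=\log\Big\{1+\frac{(\varrho-s)(\varrho+r)}{\varrho(s-r)}\Big\}\le C\log(\varrho/s).
\]
This proves \eqref{green}. Now $\mathcal G(z,\zeta)\le\mathcal G(|z|,|\zeta|)$, and Harnack's inequality gives $H\le CH(0)$ on the unit disc. By \eqref{jensen} and \eqref{green}, the average over $r$ of $\max_{|z|=r}\{\log M-u_h(z)\}$ is at most $(x/\kappa'+C_1)T$. As $M\ge1$, the assertion follows.
\end{proof}

\begin{proposition}\label{p2}
Consider a process in $\mathcal C_n(\eta)$, and let $L_n/n\le h\le1$ and $\delta=e^{-x}\le1/4$.
\begin{itemize}
\item[(a)] $V_m\ge\sigma_h^2-C(\delta+h\delta^{-2}\eta^{-1/2})$.
\item[(b)] We have $\min\{V_m,\sigma^2(t)\}\ge\sigma_h^2\{1-C\delta(1+T)\}$, provided that
\begin{equation}\label{cond}
(x/\kappa'+C_1)T+3x\le\log(1/h).
\end{equation}
\item[(c)] If $h\le1/e$, then $\min\{V_m,\sigma^2(t)\}\ge\sigma_h^2-C\psi(\log(1/h))$.
\end{itemize}
The bounds on $\sigma^2(t)$ do not require $h\ge L_n/n$.
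\end{proposition}

\begin{proof}
Write $V_m=\Var(\sum_{j<m}b_jX_{m-j})$ with $b_0=1$, and let $B(z)=\sum_jb_jz^j$. The eigenvalue bound gives $\eta|b|^2\le V_m\le K^2$. Take $r$ from Proposition \ref{p1}; then $1\le[B]_r\le K\eta^{-1/2}$. Decomposing the prediction error with the projections $\mathcal P_{m-l}$, $l\ge0$, we obtain
\[
V_m^{1/2}=\Big[\sum_jb_jz^jA(t-j/n,z)\Big]_1\ge[BA]_r-\Big[\sum_jb_jz^j\{A(t-j/n,z)-A(z)\}\Big]_r .
\]
We split the last sum at $j_0=nh/\delta$. By \eqref{basic}, the coefficient of $z^l$ in the part with $j\le j_0$ has norm at most $(Kh/\delta)\sum_{j\le l}|b_j|$. Young's convolution inequality bounds this part by $Kh\delta^{-2}[B]_r$. Since $r^{j_0}\le e^{-L_n}$, the other part is at most
\[
2K^2\eta^{-1/2}e^{-L_n}/\delta\le2K^2/(n\delta)\le2K^2h/\delta .
\]
Put $Q_r=\langle|B|^2e^{2u_h}\rangle_r^{1/2}$, so that $Q_r\le[BA]_r+h[B]_r$. We have shown the first of the inequalities
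\begin{equation}\label{weighted}
V_m^{1/2}\ge Q_r-Ch\delta^{-2}[B]_r,\qquad Q_r\ge e^{\langle u_h\rangle_r}\ge\sigma_h(1-C\delta T).
\end{equation}
The others follow from Jensen's inequality, from $\langle\log|B|\rangle_r\ge0$, and from Proposition \ref{p1}.

(a) Take $\kappa'=\kappa/2$ in \eqref{weighted} and use $\sigma_hT=MTe^{-T}\le C$.

(b) Condition \eqref{cond} gives $e^{u_h}\ge h\delta^{-3}$ on $|z|=r$. Thus $h[B]_r\le\delta^3Q_r$, and \eqref{weighted} yields the bound on $V_m$. On the same circle $\|A\|_2^2\ge(1-\delta^6)e^{2u_h}$. As $\log\|A\|_2$ is subharmonic, $\sigma^2(t)\ge(1-\delta^6)e^{2\langle u_h\rangle_r}$, which yields the bound on $\sigma^2(t)$.

(c) We may assume that $\Lambda=\log(1/h)$ is large. Take $\kappa'=\kappa-\Lambda^{-1/2}$, so that $M^2\le C\Lambda$, and define $x$ by
\[
x+2T+(C_1+6)\kappa'=\sqrt{8\kappa'\Lambda}.
\]
Then
\[
\sigma_h^2e^{-x}=M^2e^{-2T-x}\le C\Lambda e^{-\sqrt{8\kappa\Lambda}} .
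\]
If $x<\log4$, then $\sigma_h^2\le C\psi(\Lambda)$ and there is nothing to prove. Otherwise $T\le C\sqrt\Lambda$, and the left side of \eqref{cond} is at most $(x+C_1\kappa')(2T+6\kappa')/(2\kappa')$. By the inequality of arithmetic and geometric means this is at most $\Lambda$, so part (b) applies.
\end{proof}

\begin{proposition}\label{p3}
Let $1/n\le h\le1$ and $2\le p\le n$. There is a real polynomial $w(z)=\sum_{j\le p}w_jz^j$ with $w_0=1$ such that
\[
\Var\Big(\sum_jw_jG(t,\FF_{-j})\Big)+\frac{h^2}2\sum_jw_j^2\le\sigma_h^2+C\min\Big\{1,\frac{\log^3n}p\Big\}.
\]
\end{proposition}

\begin{proof}
The left side is the mean of $|w|^2(g+h^2/2)$ over the unit circle. Truncating the Fourier series of $g$ at $l=\lceil C\log n\rceil$ and adding $3h^2/4$ gives an even trigonometric polynomial $g^*$ with $g+h^2/2\le g^*\le g+h^2$. By the Fej\'er--Riesz theorem,
\[
g^*(\omega)=\sigma_*^2\prod_{j=1}^l|1-z_je^{\ii\omega}|^2,
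\]
where $|z_j|<1$, the $z_j$ are closed under conjugation, and $\sigma_*\le\sigma_h$.

If $p<l^3$, take $w=1$. Otherwise put $k=\lfloor p/l\rfloor$ and $v=1-(\log k)/k$, and take $w(z)=\prod_j\sum_{i=0}^{k-1}(vz_jz)^i$. For $|y|\le1$,
\[
\Big|(1-y)\sum_{i=0}^{k-1}(vy)^i\Big|\le\frac2{1+v}(1+v^k)\le1+\frac{C\log k}k .
\]
Since $k\ge l^2$, it follows that $|w|^2g^*\le\sigma_h^2(1+Cl\log k/k)$, which proves the claim.
\end{proof}

\begin{proposition}\label{p4}
If $h_p\le1$, then every process in $\mathcal C_n(0)$ satisfies
\[
\max\{V_m,\E(X_m-\hat X_m)^2\}\le\sigma_{h_p}^2+C(\log n)^3/p .
\]
\end{proposition}

\begin{proof}
Write $h=h_p$. Note that $p^2\le N\le n^{1/3}$, so $N+p\le m$. Take $w$ from Proposition \ref{p3}; its coefficient vector satisfies $|w|\le C/h$. Replacing $G(t,\FF_{m-j})$ by $G(t-j/n,\FF_{m-j})$ changes $\sum_jw_jG(t,\FF_{m-j})$ by at most $Cp^{3/2}/(nh)\le C/p$ in $L^2$. This proves the bound on $V_m$.

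Next let $\hat Y_m^{(k)}$ and $\hat Y_m$ be the forecasts \eqref{pred} computed from the stationary process $Y_i=\mu(t)+G(t,\FF_i)$, with regressors $Z_i'$. We use the following deterministic inequality [Vovk (2001), Theorem 1]. For all real responses $Y_k$, all regressors $Z_k'$ and all $u\in\mathbb R^{p+1}$,
\[
\sum_{k=1}^N(Y_k-\hat Y_k^{(k)})^2\le\sum_{k=1}^N(Y_k-u^\top Z_k')^2+h^2|u|^2+\max_{k\le N}Y_k^2\,\log\det\Big(I+h^{-2}\sum_{k=1}^NZ_k'Z_k'^\top\Big).
\]
Choose $u=(\mu(t)w(1),-w_1,\dots,-w_p)^\top$, for which $h^2|u|^2\le Cp$. The maximum has $L^{q/2}$-norm at most $CN^{2/q}$. The log-determinant is at most $(p+1)\log(1+n^2\sum_k|Z_k'|^2)$, whose $L^{1/\theta}$-norm is at most $Cp\log n$. By stationarity, $Y_k-\hat Y_k^{(k)}$ has the law of $Y_m-\hat Y_m^{(k)}$. Convexity and H\"older's inequality therefore give
\begin{equation}\label{stat}
\E(Y_m-\hat Y_m)^2\le\sigma_h^2+C\frac{\log^3n}p+CpN^{-\theta}\log n\le\sigma_h^2+C\frac{\log^3n}p .
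\end{equation}

It remains to compare $\hat X_m^{(k)}$ and $\hat Y_m^{(k)}$. Let $\mathbf Z$ have rows $Z_i^\top$, $m-k<i\le m$, and let $\mathbf x=(X_{m-k+1},\dots,X_{m-1},0)^\top$. Define $\mathbf Z'$ and $\mathbf y$ in the same way from $Y$. Then $\hat X_m^{(k)}$ is the last entry of $\Pi(\mathbf Z)\mathbf x$, where
\[
\Pi(\mathbf Z)=I-h^2(h^2I+\mathbf Z\mathbf Z^\top)^{-1},\qquad 0\le\Pi(\mathbf Z)\le I .
\]
The resolvent identity and the bound $\rho\{(h^2I+\mathbf Z\mathbf Z^\top)^{-1}\mathbf Z\}\le1/(2h)$ imply
\[
\rho\{\Pi(\mathbf Z)-\Pi(\mathbf Z')\}\le1\wedge D,\qquad D=\rho(\mathbf Z-\mathbf Z')/h .
\]
For all indices involved, $\|X_i-Y_i\|_2\le CN/n$. Hence $\E D^2\le CN^4/(nh)^2=CN^{-2/\theta}$. By H\"older's inequality,
\[
\E(\hat X_m^{(k)}-\hat Y_m^{(k)})^2\le2\E|\mathbf x-\mathbf y|^2+2(\E D^2)^\theta\big\||\mathbf y|^2\big\|_{q/2}\le C/N\le C/p^2 .
\]
Since $X_m=Y_m$, the assertion follows from \eqref{stat}.
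\end{proof}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}

Take $p$ as in Theorem \ref{thm2}(a). Then $\log(1/h_p)=\log n-O(\sqrt{\log n})$. Since $3>\sqrt8$ and $\Lambda_n\le\log n$, we also have $(\log n)^3/p\le C\psi(\Lambda_n)$. If $\Lambda_n=1$, both claims follow from the boundedness of the quantities involved. Otherwise put $h=\max\{h_p,L_n/n\}$. Then
\[
\sqrt{\Lambda_n}-C\le\sqrt{\log(1/h)}\le\sqrt{\Lambda_n},
\]
so $\psi(\log(1/h))\le C\psi(\Lambda_n)$. Proposition \ref{p2}(c) shows that $V_m$ and $\sigma^2(t)$ are at least $\sigma_h^2-C\psi(\Lambda_n)$. Proposition \ref{p4} and $\sigma(t)\le\sigma_{h_p}\le\sigma_h$ show that these two quantities and $\E(X_m-\hat X_m)^2$ are at most $\sigma_h^2+C\psi(\Lambda_n)$. This proves Theorem \ref{thm1} and Theorem \ref{thm2}(a).

For part (b) put $b=1-a/2$, $h=n^{-1+b/2}$ and $\delta=n^{-b/6}$. Proposition \ref{p2}(a) gives $V_m\ge\sigma_h^2-Cn^{-b/6}$ for large $n$. Choose $c_a\le b/6$ so small that eventually $h_p\le h$, and apply Proposition \ref{p4}.\hfill$\Box$

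\subsection{Proof of Theorem \ref{thm3}}

Write $L=L_n$ and $\Lambda=\Lambda_n$. The classes grow as $\eta$ decreases, so it suffices to consider $\Lambda\ge\Lambda_0$ for a large constant $\Lambda_0$. Let $d$ be a positive integer with
\begin{equation}\label{drange}
d\equiv1\pmod 4,\qquad d\le\sqrt{\Lambda/(2\kappa)}+4,
\end{equation}
and define
\[
S(z)=\Big(\frac{\chi(1-z)}{1-\chi^2z}\Big)^d=\sum_{k\ge0}\varphi_kz^k .
\]
This is a Blaschke product for the disc of radius $1/\chi$. Hence $|S|\le1$ on that disc and $|\varphi_k|\le\chi^k$. Also $\varphi_0=\chi^d$.

Let $\xi_i,\zeta_i$ be independent standard normal variables, put $i_0=\lceil3n/4\rceil$, and consider
\begin{equation}\label{family}
X_i=c_0(W_i+\sqrt s\,\zeta_i),\qquad W_i=\sum_{k\ge0}\varphi_k\xi_{i-k}-\frac{i-i_0}n\,\xi_i .
\end{equation}
Only $s$ is unknown. For a small constant $c_0=c_0(q,K,\chi)\le1$, this process belongs to $\mathcal C_n(\eta)$ whenever $s_-\le s\le10$, where $s_-=\eta/c_0^2$. Let $R$ be the minimax risk over this family. We shall prove
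\begin{equation}\label{lower}
R\ge\frac{c\,\chi^{2d}e^{-\Lambda/(d+1)}}{\Lambda d^3(1+n^2\eta)}-\frac C{n^2}.
\end{equation}
For the smallest admissible $d\ge\sqrt{\Lambda/(2\kappa)}$ we have $2\kappa d+\Lambda/(d+1)\le\sqrt{8\kappa\Lambda}+8\kappa$. The first term in \eqref{lower} is then at least $n^{-1-o(1)}$, so the second is negligible, and the theorem follows.

The idea is that the covariance matrix of $W$ has few small eigenvalues, so that the data say little about a small $s$. On the other hand a new, very small eigenvalue appears within a short time, and during that time the optimal forecast depends strongly on $s$.

Let $\Gamma_k$ be the covariance matrix of $(W_1,\dots,W_k)$, with eigenvalues $\lambda_1(\Gamma_k)\le\lambda_2(\Gamma_k)\le\cdots$. For a finitely supported complex sequence $b$,
\begin{equation}\label{form}
\E\Big|\sum_jb_jW_{i_0-j}\Big|^2=|\mathcal Tb|^2,\qquad(\mathcal Tb)_l=\sum_{k\ge0}\varphi_kb_{l-k}+\frac ln\,b_l .
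\end{equation}

\medskip\noindent\emph{Step 1: there are few small eigenvalues.} We show that for $j\ge1$ and $2d+j<k\le n$,
\begin{equation}\label{count}
\lambda_{2d+j+1}(\Gamma_k)\ge\{j/(4\pi n)\}^2 .
\end{equation}
Put $B(\omega)=\sum_lb_le^{\ii l\omega}$. The Fourier series of $\mathcal Tb$ is $f=S(e^{\ii\omega})B-\ii B'/n$. Consequently
\[
(|B|^2)'=2n\,\Im S(e^{\ii\omega})\,|B|^2+2n\Re(\ii\bar Bf).
\]
The function $|1-\chi^2e^{\ii\omega}|^{2d}\,\Im S(e^{\ii\omega})$ is a nonzero trigonometric polynomial of degree at most $d$. Cut the circle at its zeros and at $j$ equidistant points. Requiring $B$ to vanish at all cuts imposes at most $2d+j$ linear conditions.

On each resulting arc $I$ the sign of $\Im S$ is constant. Integrate the last display from the left end of $I$ if this sign is negative, and from the right end otherwise. This gives $\sup_I|B|^2\le2n\int_I|Bf|$. As $I$ has length at most $2\pi/j$, we obtain $\int_I|B|^2\le(4\pi n/j)^2\int_I|f|^2$. Summing over the arcs and using the min--max principle proves \eqref{count}.

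\medskip\noindent\emph{Step 2: a short vector with very small variance.} We construct an integer
\begin{equation}\label{J}
J\le CdLe^{\Lambda/(d+1)}
\end{equation}
and a nonzero sequence $\tilde b$ supported on $[-J,J]$ with
\begin{equation}\label{mode}
|\mathcal T\tilde b|^2\le(\eta/n)|\tilde b|^2 .
\end{equation}
Note that \eqref{drange} and \eqref{J} imply $J/n\le Cde^{-\Lambda/2}\le\min\{1/8,\chi^d/2\}$ for large $\Lambda_0$. The construction is a degenerate version of the wave packet pseudomodes of Trefethen and Chapman (2004), with bounds uniform in $d$.

Put $\beta=\chi/(1-\chi^2)$ and $y(\omega)=n\beta^d\omega^{d+1}/(d+1)$. Because $d\equiv1\pmod4$, we have $\ii S(e^{\ii\omega})=\beta^d\omega^d\{1+O(|\omega|)\}^d$ for complex $\omega$ near $0$. Hence
\[
F(\omega):=\ii n\int_0^\omega S(e^{\ii v})\,dv\quad\text{satisfies}\quad|F(\omega)-y(\omega)|\le|y(\omega)|/4\quad\text{for }|\omega|\le c/d .
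\]
Let $U=6L$, define $\omega_0>0$ by $y(\omega_0)=U$, and put $\omega_1=\omega_0/(d+1)$ and $J=\lceil6U/\omega_1\rceil$. The ratio $\omega_0/e^{-\Lambda/(d+1)}$ lies between two positive constants. This gives \eqref{J}, and it shows that $d\omega_0$ is as small as we wish when $\Lambda_0$ is large. Define
\[
b_j=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}e^{-F(\omega)-\ii j\omega}\,d\omega,\qquad j\in\mathbb Z .
\]
On the interval of integration $\Re F\ge0$, so $|b_j|\le1$.

On the rectangle $|\Re\omega|\le\omega_0$, $|\Im\omega|\le\omega_1$ we have $|F|\le\frac54e^{1/4}U\le2U$. On its vertical sides $|y|\ge U$ and $|\arg y|\le1$, so $\Re F\ge(\cos1-\frac14)U\ge U/4$. Moving the contour to the lower side for $j>0$, and to the upper side for $j<0$, we find
\begin{equation}\label{decay}
|b_j|\le\pi^{-1}\big(\omega_1e^{-U/4}+\omega_0e^{2U-|j|\omega_1}\big)\le e^{-U/4}\qquad\text{for }|j|\ge J/2 .
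\end{equation}

For real $|\omega|\le\omega_0$ we have $\Re e^{-F}\ge2e^{-y}-e^{-3y/4}$. The right side is negative for $|\omega|>\omega_0$, and therefore
\[
|b_0|\ge\frac1\pi\int_0^\infty(2e^{-y}-e^{-3y/4})\,d\omega=\frac{2-(4/3)^{1/(d+1)}}\pi\int_0^\infty e^{-y}\,d\omega\ge cn^{-1/2}.
\]
Furthermore $\{S(e^{\ii\omega})+l/n\}e^{-F-\ii l\omega}=(\ii/n)\,\partial_\omega e^{-F-\ii l\omega}$. Integrating this identity gives $|(\mathcal Tb)_l|\le e^{-U/4}$ for all $l$.

Now let $\tilde b_j=b_j\mathbf 1(|j|\le J)$. For $l<-J$ we have $(\mathcal T\tilde b)_l=0$. For $|l|\le J$, \eqref{decay} and the preceding bound give $|(\mathcal T\tilde b)_l|\le Ce^{-U/4}$. For $l>J$,
\[
|(\mathcal T\tilde b)_l|\le\sum_{|j|\le J}\chi^{l-j}|b_j|\le C\chi^{l-J}(e^{-U/4}+\chi^{J/2})\le C\chi^{l-J}e^{-U/4}.
\]
Thus $|\mathcal T\tilde b|^2/|\tilde b|^2\le Cn^2e^{-3L}\le C\eta/n^2$, which proves \eqref{mode}.

\medskip\noindent\emph{Step 3: a time at which the noise level matters.} Put
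\[
s_+=e^2c_0^{-2}\max\{\eta,n^{-2}\},\qquad\phi(\lambda)=\log\frac{\lambda+s_+}{\lambda+s_-},\qquad\Phi_k=\sum_i\phi(\lambda_i(\Gamma_k)).
\]
On $[0,\infty)$ the function $\phi$ is positive and decreasing, and $|\phi'|\le1/\eta$.

Let $m_0=i_0-J-1$ and $m_1=i_0+J$. The vector of Step 2 involves only the times in $(m_0,m_1]$, so it is orthogonal to the eigenvectors of $\Gamma_{m_0}$ extended by zeros. Consider its span with the first $i$ of them. By the triangle and Cauchy--Schwarz inequalities, the Rayleigh quotient on this span is at most $\lambda_i(\Gamma_{m_0})+\eta/n$. Hence
\[
\lambda_1(\Gamma_{m_1})\le\eta/n,\qquad\lambda_{i+1}(\Gamma_{m_1})\le\lambda_i(\Gamma_{m_0})+\eta/n\quad(1\le i\le m_0),
\]
and therefore
\[
\Phi_{m_1}-\Phi_{m_0}\ge\phi(0)-1=L-2\log n+1\ge cL/\Lambda .
\]
The last inequality is clear if $L\ge3\log n$; otherwise $\Lambda\ge\frac12\log n$, and it holds as well. By \eqref{J} there is $m\in(m_0,m_1]\subset[n/2,n]$ with
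\[
\Phi_m-\Phi_{m-1}\ge ce^{-\Lambda/(d+1)}/(d\Lambda).
\]

Fix this $m$. The value of $V_m/c_0^2$ in model \eqref{family} is
\[
v(s)=\det(\Gamma_m+sI)/\det(\Gamma_{m-1}+sI),
\]
so $\Phi_m-\Phi_{m-1}=\log\{v(s_+)/v(s_-)\}$. As $\xi_m$ is independent of the past, $v(s_-)\ge(\chi^d-J/n)^2\ge\chi^{2d}/4$. It follows that
\begin{equation}\label{gap}
v(s_+)-v(s_-)\ge c\chi^{2d}e^{-\Lambda/(d+1)}/(d\Lambda).
\end{equation}

\medskip\noindent\emph{Step 4: the noise level cannot be learned.} Write $\lambda_i=\lambda_i(\Gamma_{m-1})$; by \eqref{form}, $\lambda_i\le4$. In an eigenbasis of $\Gamma_{m-1}$, the past observations divided by $c_0$ are independent variables $O_i\sim\mathcal N(0,\lambda_i+s)$. Denote their joint law by $P_s$. The covariances $\tau_i$ of $O_i$ with $X_m/c_0$ do not depend on $s$. The conditional mean of $X_m/c_0$ and its error are
\[
f_s=\sum_i\frac{\tau_iO_i}{\lambda_i+s},\qquad v(s)=\Var W_m+s-\sum_i\frac{\tau_i^2}{\lambda_i+s}.
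\]
The excess risk of a predictor $c_0f$ is $c_0^2\E_s(f-f_s)^2$. Define
\[
k(s)=1+\sum_i\frac{s^2}{(\lambda_i+s)^2},\qquad Q(s)=\sum_i\frac{\tau_i^2s^2}{(\lambda_i+s)^3}.
\]
By \eqref{count}, $k(s)\le C(d+n\sqrt s)$. We claim that
\begin{equation}\label{twopoint}
Q(s)\le Ck(s)R\qquad(s_-\le s\le8).
\end{equation}
Put $s'=s\{1+1/(5\sqrt{k(s)})\}\le10$. The Kullback--Leibler divergence of $P_{s'}$ from $P_s$ is at most $\frac14\sum_i(s'-s)^2/(\lambda_i+s)^2\le1/100$. By Pinsker's inequality their total variation distance is below $1/12$. The difference $\Delta=f_s-f_{s'}$ is centered Gaussian, and
\[
\E_s\Delta^2=\sum_i\frac{\tau_i^2(s'-s)^2}{(\lambda_i+s)(\lambda_i+s')^2}\ge\frac{Q(s)}{100k(s)} .
\]
For every $f$, the Cauchy--Schwarz inequality and $\E_s\Delta^4=3(\E_s\Delta^2)^2$ give
\begin{align*}
\E_s(f-f_s)^2+\E_{s'}(f-f_{s'})^2&\ge\frac12\int\Delta^2\,d(P_s\wedge P_{s'})\\
&\ge\frac12\big\{\E_s\Delta^2-(\E_s\Delta^4/12)^{1/2}\big\}=\frac14\E_s\Delta^2 .
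\end{align*}
This proves \eqref{twopoint}.

We apply it to the identity
\[
v(s_+)-v(s_-)=s_+-s_-+\sum_i\tau_i^2\Big(\frac1{\lambda_i+s_-}-\frac1{\lambda_i+s_+}\Big).
\]
Put $D=d+n\sqrt{s_+}$. At most $CD$ eigenvalues satisfy $\lambda_i\le s_+$. Each of them contributes at most
\[
\tau_i^2/(\lambda_i+s_-)\le8Q(\lambda_i+s_-)\le CDR .
\]
For $j\ge1$, the eigenvalues in $(2^{j-1}s_+,2^js_+]$ together contribute at most
\[
32\cdot2^{-j}Q(2^js_+)\le C2^{-j/2}DR ,
\]
and such eigenvalues exist only if $2^js_+\le8$. Hence $v(s_+)-v(s_-)\le s_++CD^2R$. Since $D^2\le Cd^2(1+n^2\eta)$ and $s_+/D^2\le n^{-2}$, comparison with \eqref{gap} gives \eqref{lower}.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor} and Theorem \ref{thm4}}

For large $n$ the class contains a Gaussian white noise, so $R_n(\eta_n)\ge0$. The condition $\log(1/\eta_n)=o(n)$ is equivalent to $\Lambda_n\to\infty$. Parts (a) and (c) of the corollary therefore follow from Theorems \ref{thm2}(a) and \ref{thm3}. Sufficiency in part (b) is Theorem \ref{thm2}(b). If the condition in part (b) fails, then $\eta_n\le n^{-2+o(1)}$ along a subsequence. On this subsequence Theorem \ref{thm3} gives $R_n(\eta_n)\ge n^{-o(1)}$.

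In Theorem \ref{thm4} we may again assume that $\Lambda_n$ is large, so that $L_n/n=e^{-\Lambda_n}$. For the lower bound consider \eqref{family}, and put $\tau=t-i_0/n$. The geometric mean of $|1-\chi^2z|$ on the unit circle is $1$. Hence $\sigma(t)/c_0$ is at least the geometric mean of $|\chi^d(1-z)^d-\tau(1-\chi^2z)^d|$. By Jensen's formula this mean dominates the moduli of the coefficients of $z^0$ and $z^d$, so
\[
\sigma(t)\ge c_0\max\{|\chi^d-\tau|,|\chi^d-\tau\chi^{2d}|\}\ge c_0(1-\chi)\chi^d .
\]
Choose the largest $d\equiv1\pmod4$ for which the right side is at least $\sigma_0$. As $\sigma_0\to0$ we have $d\alpha\to1$. Thus $1/(d+1)<(1+\gamma)\alpha$ for small $\sigma_0$, and \eqref{lower} gives the lower bound.

For the upper bound take
\[
p=\lceil n^\alpha\rceil,\qquad h=\max\{h_p,L_n/n\},\qquad\kappa'=(1-\gamma/2)\kappa,\qquad x=(1-\gamma)\alpha\Lambda_n .
\]
By \eqref{tuning}, $\log(1/h)\ge(1-C_2\alpha)\Lambda_n-C$, where $C_2$ depends only on $q$. Moreover $T\le T_0:=\log(M/\sigma_0)$, and
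\[
(1-\gamma)\alpha\,(T_0/\kappa'+3)+C_2\alpha\longrightarrow\frac{1-\gamma}{1-\gamma/2}<1\qquad(\sigma_0\to0).
\]
Hence \eqref{cond} holds if $\sigma_0$ is small and $\Lambda_n$ is large. Propositions \ref{p2}(b) and \ref{p4} then bound the excess risk by $Ce^{-x}+Cn^{-\alpha}\log^3n\le Ce^{-(1-\gamma)\alpha\Lambda_n}$.\hfill$\Box$

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Azoury, K.~S. and Warmuth, M.~K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning} 43, 211--246.

Babayan, N.~M. and Ginovyan, M.~S. (2023). Asymptotic behavior of the prediction error for stationary sequences. \emph{Probability Surveys} 20, 664--721.

Bourget, A., Alvarez Loya, A. and McMillen, T. (2018). Spectral asymptotics for Kac--Murdock--Szeg\H{o} matrices. \emph{Japanese Journal of Mathematics} 13, 67--107.

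Dahlhaus, R. (1996). On the Kullback--Leibler information divergence of locally stationary processes. \emph{Stochastic Processes and their Applications} 62, 139--168.

Dette, H. and Wu, W. (2020). Prediction in locally stationary time series. arXiv:2001.00419.

Ding, X. and Zhou, Z. (2023). Auto-regressive approximations to non-stationary time series, with inference and applications. \emph{Annals of Statistics} 51. arXiv:2112.00693.

Giraud, C., Roueff, F. and Sanchez-Perez, A. (2015). Aggregation of predictors for nonstationary sub-linear processes and online adaptive forecasting of time varying autoregressive processes. \emph{Annals of Statistics} 43. arXiv:1404.6769.

Han, Y., Jana, S. and Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. \emph{IEEE Transactions on Information Theory} 69.

Kley, T., Preu\ss, P. and Fryzlewicz, P. (2019). Predictive, finite-sample model choice for time series under stationarity and non-stationarity. \emph{Electronic Journal of Statistics} 13.

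Roueff, F. and Sanchez-Perez, A. (2018). Prediction of weakly locally stationary processes by auto-regression. \emph{ALEA} 15. arXiv:1602.01942.

Trefethen, L.~N. and Chapman, S.~J. (2004). Wave packet pseudomodes of twisted Toeplitz matrices. \emph{Communications on Pure and Applied Mathematics} 57, 1233--1264.

Vovk, V. (2001). Competitive on-line statistics. \emph{International Statistical Review} 69, 213--248.

Wu, W.~B. (2005). Nonlinear system theory: another look at dependence. \emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.

Zhou, Z. and Wu, W.~B. (2009). Local linear quantile estimation for nonstationary time series. \emph{Annals of Statistics} 37, 2696--2729.

\endgroup
\end{document}
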